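# Mini-batches of size two can make SVRG order-$n$ times faster

Claude

*Autonomous unpublished manuscript*

## Abstract

Sebbouh, Gazagnadou, Jelassi, Bach and Gower bound the total complexity of Free-SVRG as a function of the mini-batch size $b$. Their bound can decrease with $b$, but only by a constant factor. We show that the true gain can be of order $n/b$, where $n$ is the number of component functions.

For a small absolute constant $c$, every $2\le b\le cn$ and every $\mu\le n^{-2}$, we construct $n$ smooth convex functions whose average is $2$-smooth and $\mu$-strongly convex. For accuracies $\epsilon\le1/n$, suitably tuned Free-SVRG with uniform mini-batches of size $b$ needs $O((b/\mu)\log(1/\epsilon))$ gradients from any starting point. With mini-batches of size one and a given starting point, it needs $\Omega((n/\mu)\log(1/\epsilon))$ gradients for every step size and loop length. This is the largest order possible at this condition number. The construction is adversarial and its constants are very large.

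## 1 Introduction

We study the finite-sum problem

$$x^*=\arg\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{j=1}^n f_j(x),\tag{1}$$

with smooth convex $f_j$ and strongly convex $f$. The SVRG method [2] solves (1) by correcting stochastic gradients with a full gradient computed at a reference point. Free-SVRG [1], which is also the case $k=1$ of $k$-SVRG [3], never resets its iterate and allows any loop length.

Mini-batching reduces the number of iterations, but it is less clear that it can reduce the number of gradient evaluations. One step of size $\alpha$ with $b$ samples resembles $b$ steps of size $\alpha/b$ with one sample each, and costs the same. This suggests that the gain disappears once the single-sample method is retuned.

We give a smooth problem on which this reasoning fails by a factor of order $n/b$. The mini-batches are drawn uniformly without replacement, and both methods are optimally tuned.

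## 2 Background and Contributions

**Gains predicted by upper bounds.** The analysis of mS2GD [4] predicts that mini-batching can save work. Expected smoothness has been used to select mini-batch sizes for SAGA [5], SGD [6] and SVRG [1]. Qian, Qu and Richtárik [7] prove linear speedups for loopless SVRG, and Horváth and Richtárik [8] obtain superlinear speedups in their nonconvex bounds. These results compare one upper bound with another. They do not rule out that a retuned single-sample method does equally well. For SGD on interpolating least squares, the analysis of Ma, Bassily and Belkin [9] favours $b=1$ in total cost.

**Designed mini-batches.** Stratified [10] and antithetic [11] sampling lower the variance by adapting the mini-batches to the data. Our sampling does not use the data.

**A separation between tuned methods.** The bound of [1] improves by a factor of at most $9/2$ through mini-batching (Section 3). Theorem 4.1 gives a factor of order $n/b$ between the actual complexities. We know of no published polynomial separation of this kind. Up to a factor $\log^3 n$, and over polynomial horizons, our lower bound also holds with probability $0.9$. It is therefore not an effect of rare sample paths.

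**The mechanism.** One mini-batch step can almost erase all earlier noise, whereas $b$ small steps only shrink it by a constant factor. In our problem each sample perturbs its own coordinate. The mini-batch iterates are then nearly sparse, and the single-sample iterates are not. We build convex functions whose gradient noise is proportional to the distance from the sparse vectors. To smooth this distance we use the regularization of Lasry and Lions [12].

## 3 Assumptions and Sampling

**Assumption 3.1.** Each $f_j$ is convex and $L_j$-smooth, and $f$ is $L$-smooth and $\mu$-strongly convex.

We take each $L_j$ to be minimal, so that $L_{\max}:=\max_jL_j\le nL$ [1, Lemma A.6]. For a step size $\alpha\in(0,1/\mu)$ and a loop length $m$, let

$$S_m:=\sum_{i=0}^{m-1}(1-\alpha\mu)^i,\qquad p_i:=\frac{(1-\alpha\mu)^{m-1-i}}{S_m}.$$

Then

$$p_i\le \frac1{S_m},\qquad \frac12\min\Big\{m,\frac1{\alpha\mu}\Big\}\le S_m\le\min\Big\{m,\frac1{\alpha\mu}\Big\}.\tag{2}$$

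**Algorithm 1 (Free-SVRG [1]).** Set $w=x_0$. For $t=0,1,\dots$, draw a uniformly random set $B_t\subseteq\{1,\dots,n\}$ of size $b$ and set

$$x_{t+1}=x_t-\alpha\Big(\frac1b\sum_{j\in B_t}\big(\nabla f_j(x_t)-\nabla f_j(w)\big)+\nabla f(w)\Big).$$

After the $s$-th loop of $m$ steps, replace $w$ by $\sum_{i=0}^{m-1}p_i\,x_{(s-1)m+i}$.

Each loop starts with $n$ gradient evaluations, and each step uses $2b$ more. The *total complexity* is the number of evaluations made until $\mathbb E\|x_t-x^*\|^2\le\epsilon\|x_0-x^*\|^2$ first holds. We write $C^*(b)$ for its infimum over $\alpha$ and $m$.

For comparison, define

$$\rho(b)=\frac{n-b}{b(n-1)}L_{\max},\qquad \mathcal L(b)=\rho(b)+\frac{n(b-1)}{b(n-1)}L .$$

Corollary 4.1 of [1] states that, with $\alpha=1/(2\mathcal L(b)+4\rho(b))$,

$$C_m(b)=2\Big(\frac nm+2b\Big)\max\Big\{\frac{\mathcal L(b)+2\rho(b)}{\mu},m\Big\}\log\frac1\epsilon\tag{3}$$

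evaluations give mean-square error at most $\epsilon\phi_0$, where $\phi_0=\|x_0-x^*\|^2+8\alpha^2\rho(b)S_m(f(x_0)-f(x^*))$. Since $b\mathcal L(b)\ge L_{\max}$,

$$C_m(b)\ge\Big(2n+\frac{4L_{\max}}\mu\Big)\log\frac1\epsilon\ge\frac29\,C_n(1).\tag{4}$$

For $b=1$ and $m=n\ge2$ we have $\phi_0\le n\|x_0-x^*\|^2$. Hence every problem satisfies

$$C^*(1)=O\Big(\frac{nL}\mu\log\frac1\epsilon\Big)\qquad\text{for }\epsilon\le1/n.\tag{5}$$

## 4 Mini-batching: a gain of order $n/b$

**Theorem 4.1.** There are an absolute constant $c>0$ and a fixed interval $I\subset(0,1)$ of positive length with the following property. Let $2\le b\le cn$ and $0<\mu\le n^{-2}$. Then there are a problem satisfying Assumption 3.1 with $L=2$ and $d=O(n\log n)$, and a point $\bar x$, such that the following hold for all $\epsilon\le1/n$.

1. With mini-batch size $b$, loop length $m=n^2$, any $\alpha\in I$ and any $x_0$, the total complexity is at most
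$$12\,\frac b\mu\log\frac1\epsilon .$$

2. With mini-batch size $1$, $x_0=\bar x$, and any $\alpha$ and $m$, the total complexity is at least
$$c\,\frac n\mu\log\frac1\epsilon .$$

3. In the setting of part 2, suppose also that $\log(1/\epsilon)\le\mu n^7$. Then, with probability at least $0.9$, no iterate computed within the first $\frac{cn}{\mu\log^3n}\log\frac1\epsilon$ evaluations satisfies $\|x_t-x^*\|^2\le\epsilon\|x_0-x^*\|^2$.

**Corollary 4.1.** On this problem, with $x_0=\bar x$ and $\epsilon\le 1/n$,

$$C^*(b)=\Theta\Big(\frac b\mu\log\frac1\epsilon\Big),\qquad C^*(1)=\Theta\Big(\frac n\mu\log\frac1\epsilon\Big).$$

Moreover, for every $m$, the bound (3) exceeds $C^*(b)$ by a factor $\Omega(n/b)$.

By (5), no problem with these constants has a larger order of $C^*(1)$. Yet on the problem built for $b=2$, adding one sample per step gives the iteration count of exact gradient descent, up to a constant.

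**Remark 4.1.** The theorem describes scaling and is not a tuning rule. The constant $c$ and the length of $I$ are extremely small. We make no claim about loopless variants, or about part 1 with $m=n$.

All proofs are in the appendices. There, $O(\cdot)$ hides absolute constants. We may assume that $n$ is large, because $n\ge2/c$.

## 5 The construction: one block for each range of step sizes

The problem is a sum of blocks in disjoint variables, so Algorithm 1 acts separately on each block. Fix

$$c_0=e^{-120},\qquad \Lambda=(50/c_0^3)^2,\qquad \eta=\frac1{2000\Lambda},\qquad I=[1-10\eta,\,1-5\eta].$$

For vectors, $|x|$, $x_+$, $x_-$, the product $\circ$ and inequalities are understood coordinatewise.

### 5.1 Sparsity blocks

Let $\tau_k(y)$ be the distance from $y\in\mathbb R^n$ to the vectors with at most $k$ nonzero entries. This function is $1$-Lipschitz and nondecreasing in each $|y_l|$.

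The block with parameter $k$ has variable $x=(y,z)\in\mathbb R^n\times\mathbb R$. Set $K=\Lambda k/\eta^2$. Let $\Sigma$ be the set where $\tau_k(y)=0$ and $z\in\{0,1\}$, and let $\Delta$ be the distance to $\Sigma$:

$$\Delta(x)^2=\tau_k(y)^2+\min\{z^2,(z-1)^2\}.$$

Define

$$\Phi(x)=\sup_\xi\big\{\Delta(\xi)^2-2\|x-\xi\|^2\big\},\qquad r(x)=\sqrt{\Phi(x)},$$

$$a_j(x)=\tfrac12\big(\sqrt K y_j+r(x)\big)_+^2+\tfrac12\big(\sqrt K y_j-r(x)\big)_+^2 .$$

The $j$-th component of the block is $\frac12\|x\|^2+\eta\,a_j(x)$.

**Lemma 5.1.** We have $\Delta\le r\le\sqrt2\,\Delta$, and $\Phi$ is differentiable with $|\nabla\Phi(x)|\le4|x|$. Moreover

$$\nabla a_j(x)=\sqrt K\,\sigma_j(x)e_j+\theta_j(x)\nabla\Phi(x),$$

where $\theta_j(x)\in[0,1]$ and $\sigma_j=(\sqrt Ky_j+r)_++(\sqrt Ky_j-r)_+$. This gradient is Lipschitz, and almost everywhere

$$-8\,\mathrm{Id}\preceq\nabla^2a_j\preceq8\,\mathrm{Id}+2Ke_je_j^\top .$$

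### 5.2 Scalar blocks

The block with parameter $H$ has variable $u\in\mathbb R$. Choose a multiple $\pi$ of $1/n$ such that $h:=\pi H\in[\frac1{200},\frac1{100}]$. The first $\pi n$ components equal $Hu^2/2$ and are called *heavy*. The other components are zero and are called *light*.

### 5.3 The complete problem

The problem consists of:

- one sparsity block for each $k\in\{b,2b,4b,\dots\}$ with $K\le n/100$;
- one scalar block for each $H\in\{1.2b,\ 0.6b,\ 0.3b,\dots\}$ with $H\ge1/2$;
- a *stiff* coordinate $\zeta_1$ and a *slow* coordinate $\zeta_2$, which contribute $\frac12\zeta_1^2+\frac\mu2\zeta_2^2$ to every component.

For small $c$ all these blocks exist, and the largest $k$ satisfies $k_{\max}=\Omega(n)$. By Lemma 5.1, each $f_j$ is smooth and convex, $f$ is $2$-smooth and $\mu$-strongly convex, and $x^*=0$.

The point $\bar x$ has $y=0$ in every sparsity block, and all its other coordinates equal $1$. Thus $\|\bar x\|^2=O(\log n)$.

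## 6 Stable and unstable parameter settings

In the next two lemmas, $x_t$ denotes the iterate restricted to one block.

**Lemma 6.1.** With mini-batch size $b$, $m=n^2$ and $\alpha\in I$, every sparsity block and every scalar block satisfies

$$\mathbb E\|x_{sm}\|^2\le n^2\,4^{-s}\|x_0\|^2\qquad\text{for all }s\ge0.$$

**Lemma 6.2.** There are absolute constants $C_1,c_1>0$ such that the following holds. Run Algorithm 1 from $\bar x$ with mini-batch size $1$. Consider either a sparsity block with $\alpha k\in(0.9,1.8]$ or a scalar block with $\alpha H\in(2.16,4.32]$.

(a) If $\alpha S_m\ge C_1$, then $\mathbb E\|x_t\|^2\ge c_1$ for all $t\ge S_m$.

(b) If $\alpha S_m\ge C_1\log^3n$, then with probability at least $0.9$ we have $\|x_t\|^2\ge c_1$ for all $S_m\le t\le n^8$.

The sparsity blocks cover every $\alpha\in(0.9/k_{\max},\,1.8/b]$, and the scalar blocks cover every $\alpha\in(1.8/b,\,2]$. The single-sample method is left with steps of size $O(1/n)$ or loops of length $O(1/\alpha)$. The slow coordinate makes both choices expensive.

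## A Properties of the sparsity blocks

### A.1 Proof of Lemma 5.1

Taking $\xi=x$ gives $\Phi\ge\Delta^2$. Since $\Delta$ is $1$-Lipschitz, $\Phi\le\sup_{t\ge0}\{(\Delta+t)^2-2t^2\}=2\Delta^2$.

The function $g(\xi)=\|\xi\|^2-\Delta(\xi)^2$ is a supremum of affine functions, hence convex, and

$$\Phi(x)=2\|x\|^2-\min_\xi\{g(\xi)+\|\xi-2x\|^2\}.$$

The minimum is a Moreau envelope evaluated at $2x$, so it is convex and $8$-smooth in $x$. Thus $\nabla\Phi$ is $4$-Lipschitz. As $\Phi\ge0$, we get $\|\nabla\Phi\|^2\le8\Phi$, and so $\|\nabla r\|^2\le2$ outside $\Sigma$.

We can write $\Phi=\Phi_1(y)+\Phi_2(z)$, where $\Phi_1$ is even in each coordinate and $0\le\Phi_2(z)\le2z^2$. Therefore $\partial_l\Phi$ vanishes whenever $x_l=0$, which gives $|\nabla\Phi(x)|\le4|x|$.

Write $a_j=A(r,\sqrt Ky_j)$ with $A(r,s)=\frac12(s+r)_+^2+\frac12(s-r)_+^2$. Then $0\le\partial_rA\le2r$ and $0\preceq\nabla^2A\preceq2\,\mathrm{Id}$. Outside $\Sigma$, the gradient formula holds with $\theta_j=\partial_rA/(2r)$, and the gradient is locally Lipschitz. Almost everywhere, the Hessian is the sum of two terms:

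- a matrix between $0$ and $2\nabla r\nabla r^\top+2Ke_je_j^\top$;
- the matrix $\theta_j(\nabla^2\Phi-2\nabla r\nabla r^\top)$, which lies between $-8\,\mathrm{Id}$ and $4\,\mathrm{Id}$.

This gives the Hessian bounds.

Since $0\le A(r,s)-s_+^2\le r^2$, the gradient formula also holds on $\Sigma$, where $\nabla\Phi=0$, and $\nabla a_j$ is continuous. The set $\Sigma$ is a finite union of proper affine subspaces, so a generic segment meets it in finitely many points. The Lipschitz bound therefore extends to the whole space. ∎

### A.2 The update

We regard $\sigma=(\sigma_j)_j$ as a vector with zero $z$-coordinate. From its definition, $K\le n$ and $r(x)\le\sqrt2\|x\|$, we obtain

$$0\le\sigma_j\le r+2\sqrt K(y_j)_+,\qquad\|\sigma(x)\|\le\sqrt n\,\big(r(x)+2\|y_+\|\big)\le4\sqrt n\,\|x\|.\tag{6}$$

By Lemma 5.1, a step of Algorithm 1 with any mini-batch size has the form

$$x_{t+1}=\lambda_t\circ x_t-J_t(x_t)+J_t(w)+D_t,\qquad J_t(x):=\frac{\alpha\eta\sqrt K}{|B_t|}\sum_{j\in B_t}\sigma_j(x)e_j\ge0.\tag{7}$$

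Here $\lambda_t$ absorbs the multiple of $\nabla\Phi(x_t)$, and $D_t$ collects the remaining terms in $w$. They satisfy

$$|\lambda_{t,l}-(1-\alpha)|\le4\alpha\eta,\qquad|D_t|\le\bar D:=\alpha\eta\Big(4|w|+\frac{\sqrt K}n\sigma(w)\Big),\qquad\|\bar D\|\le8\alpha\eta\|w\|.\tag{8}$$

## B Proofs of the main results

### B.1 Proof of Lemma 6.1

Write $[X]=(\mathbb E\|X\|^2)^{1/2}$. Consider one loop, with iterates $x_0,\dots,x_m$, reference point $w$ and next reference point $w^+$. Let $W=[w]$. For each block we define a measure $V_t$ of the size of $x_t$ and show that

$$V_m\le\eta V_0+10W,\qquad[w^+]\le100\eta(V_0+W),\qquad V_t\le[x_t]\le\frac n{41}V_t.\tag{9}$$

The first two inequalities imply that $V+40W$ at least halves in each loop. Since the first reference point is the starting point, the third then proves the lemma.

Since $\alpha\mu m\le1$, (2) gives $p_t\le2/m$. Also $p_{t+1}\le2p_t$.

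**Sparsity blocks: the iterates.** For $\alpha\in I$, (8) gives $0\le\lambda_{t,l}\le\delta:=14\eta$. Set $q=k/b$ and $\Gamma^2=\eta^2K/b=\Lambda q$, so that $1\le\Gamma^2\le\eta^2n$. Define

$$R_{t,i}=[\tau_{ib}(y_t)]\quad(0\le i\le q),\qquad P_t=[(y_t)_+],\qquad Z_t=[z_t].$$

Each index is sampled with probability $b/n$. Hence (6) gives

$$[J_t(x_t)]\le2\Gamma(R_{t,q}+Z_t+P_t),\qquad[J_t(w)]\le4\Gamma W.$$

Both vectors are nonnegative and supported on the same $b$ coordinates. It follows from (7) that

$$\begin{aligned}
R_{t+1,0}&\le\delta R_{t,0}+2\Gamma(R_{t,q}+Z_t+P_t)+5\Gamma W,\\
R_{t+1,i}&\le\delta R_{t,i-1}+8\eta W\qquad(1\le i\le q),\\
P_{t+1}&\le\delta P_t+5\Gamma W,\\
Z_{t+1}&\le\delta Z_t+8\eta W.
\end{aligned}$$

Let $\omega=(24\Gamma^2)^{-1/q}$. Then $1\ge\omega\ge1/(48\Lambda)\ge2\delta$. Define

$$V_t=\max\Big\{\max_{0\le i\le q}\omega^{q-i}R_{t,i},\ P_t/\Gamma,\ Z_t\Big\}.$$

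The four recursions give $V_{t+1}\le V_t/2+5W$, and therefore

$$V_t\le2^{-t}V_0+10W.$$

Also $V_t\le[x_t]\le25\Gamma^2V_t$. This proves the first and third parts of (9). We also record that $[r(x_t)]\le3V_t$.

**Sparsity blocks: the reference point.** Let $\xi_t$ be $J_t(x_t)+J_t(w)$ minus its conditional mean given the past. These are martingale differences, and $[\xi_t]\le64\Gamma^2(V_0+W)$. By (6), the conditional means satisfy

$$\mathbb E_tJ_t(x_t)\le\eta\Big(\frac{r(x_t)}{\sqrt n}\mathbf 1+2|x_t|\Big),\qquad\|\mathbb E_tJ_t(w)\|\le4\eta\|w\|,$$

where $\mathbf 1$ has ones in the $y$-coordinates.

Take absolute values in (7), multiply by $p_{t+1}$, and sum over $t\le m-2$. For $v=\sum_{t<m}p_t|x_t|$ this yields

$$0\le v\le p_0|x_0|+32\eta\,v+2\sum_{t<m}p_t\Big(\frac{\eta\,r(x_t)}{\sqrt n}\mathbf 1+\mathbb E_tJ_t(w)+\bar D\Big)+\sum_{t\le m-2}p_{t+1}\xi_t .$$

The $\xi_t$ are orthogonal in $L^2$, so

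$$(1-32\eta)[v]\le\frac{50\Gamma^2}mV_0+6\eta\Big(\frac{4V_0}m+10W\Big)+24\eta W+\frac{128\Gamma^2}{\sqrt m}(V_0+W).$$

Since $m=n^2$ and $\Gamma^2\le\eta^2n$, the right side is at most $3\eta V_0+85\eta W$. As $|w^+|\le v$, the second part of (9) follows.

**Scalar blocks.** Let $V_t=[u_t]$, and let $H_t$ be the mean curvature in $B_t$. Then $\mathbb EH_t=h$ and $\operatorname{Var}H_t\le hH/b\le1.2h$. The update is

$$u_{t+1}=(1-\alpha h)u_t-\xi_t,\qquad\xi_t=\alpha(H_t-h)(u_t-w).$$

Using $(u-w)^2\le1.25u^2+5w^2$, $\alpha\in[0.9,1]$ and $h\le0.01$, we get

$$V_{t+1}^2\le(1-h/4)V_t^2+6hW^2.$$

Hence $V_t^2\le(1-h/4)^tV_0^2+24W^2$.

Unrolling the update writes $w^+$ as a linear combination of the orthogonal variables $u_0,\xi_0,\dots,\xi_{m-2}$. Each coefficient has modulus at most $2/(\alpha hm)$. Thus $[w^+]=O((V_0+W)/\sqrt m)$, and (9) holds for large $n$. ∎

### B.2 Proof of Lemma 6.2 for sparsity blocks

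Here $\alpha\le0.9$, because $k\ge2$. By (8), $e^{-4\alpha}\le\lambda_{t,l}\le e^{-\alpha/2}$.

For large $C_1$ we have $m\ge16k$. Split each loop into at least two *windows*, with lengths in $[8k,16k)$. Within a window, any product of consecutive multipliers $\lambda_{t,l}$ lies in $[c_0,1]$.

For a window, let $E=\sum_t(J_t(w)+\bar D)$, summed over its steps. In the first loop $w=(0,1)\in\Sigma$, so $J_t(w)=D_t=0$, and there we set $E=0$ instead.

Call a step *fresh* if its index $j$ has not appeared earlier in the window and $\sqrt K|y_{t,j}|\le r(x_t)/2$. Given $M\ge1$, call a window *good* if it has at least $2k$ fresh steps and $\|E\|\le M\|w\|$.

**Step 1: windows are likely to be good.** All probabilities in this step are conditional on the past at the start of the window.

Since $\tau_k(y_t)\le r(x_t)$, at most $k+4K$ indices violate $\sqrt K|y_{t,j}|\le r(x_t)/2$. Each step therefore fails to be fresh with conditional probability at most $(17k+4K)/n\le5K/n$. The probability of fewer than $2k$ fresh steps is at most

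$$2^{8k}(5K/n)^{6k}\le(13K/n)^{6k}\le n^{-10}.$$

For the last inequality, use $K\le n/100$ if $k\ge\log n$. Otherwise use $k\ge2$ and $K=O(\log n)$.

Let $N_l$ count the occurrences of index $l$ in the window. By (8),

$$\|E\|\le\alpha\eta\sqrt K\,\|N\circ\sigma(w)\|+\|w\|.$$

Since $\mathbb EN_l^2\le32k/n$ and $\alpha K=O(1)$, (6) gives $\mathbb E\|E\|^2=O(\|w\|^2)$. So for a large absolute constant $M$, a window is good with probability at least $1/2$.

Moreover, $\max_lN_l\le\lceil\log n\rceil$ except with probability $n/\lceil\log n\rceil!\le n^{-10}$. On this event, applying (6) to the at most $16k$ sampled coordinates gives $\|E\|=O(\log n)\|w\|$. So for a suitable $M=O(\log n)$, a window is good with probability at least $1-2n^{-10}$.

**Step 2: lower bounds within a window.** On the $y$-coordinates,

$$|\lambda_t\circ y_t-J_t(x_t)|\ge\lambda_t\circ|y_t|+\tfrac12J_t(x_t).$$

Only the sampled coordinate $j$ needs checking. If $y_{t,j}\le0$, the two terms on the left have the same sign. If $y_{t,j}>0$, then $J_t(x_t)_j\ge\alpha\eta K\,y_{t,j}\ge4y_{t,j}$.

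Iterating (7) between times $t\le t'$ of one window, endpoints included, gives

$$|y_{t'}|+E\ge c_0\Big(|y_t|+\frac12\sum_{t\le i<t'}J_i(x_i)\Big).$$

In particular,

$$\tau_k(y_{t'})\ge c_0\,\tau_k(y_t)-\|E\|.\tag{10}$$

Suppose that the window is good and that $r(x_t)\ge\varrho$ throughout it. Each fresh step has $\sigma_j\ge\varrho/2$. The sum of the vectors $J_i(x_i)/2$ thus has $2k$ entries of size at least $\alpha\eta\sqrt K\varrho/4$. Since $\sqrt k\,\alpha\eta\sqrt K=\alpha k\sqrt\Lambda\ge0.9\sqrt\Lambda$, we obtain

$$\tau_k(y_{\rm end})\ge\frac{c_0\sqrt\Lambda}5\varrho-\|E\|=\frac{10}{c_0^2}\varrho-\|E\|.\tag{11}$$

**Step 3: upper bounds within a window.** Since $J_t(x_t)\ge0$, (7) gives

$$(y_t)_+\le(y_{\rm start})_++E,\qquad|z_t|\le|z_{\rm start}|+\|E\|.\tag{12}$$

Let $\bar r$ be the maximum of $r(x_t)$ in the window, and fix a coordinate $l$. If $J_i(x_i)_l=0$ at all steps $i<t$ of the window, then $(y_{t,l})_-\le(y_{{\rm start},l})_-+E_l$.

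Otherwise take the last such step $i$ with $J_i(x_i)_l>0$. There $y_{i,l}>-\bar r/\sqrt K$, so (6) and (12) give

$$(y_{t,l})_-\le\frac{\bar r}{\sqrt K}+\alpha\eta\sqrt K\Big(\bar r+2\sqrt K\big((y_{{\rm start},l})_++E_l\big)\Big)+E_l.$$

This second case concerns at most $16k$ coordinates. Therefore

$$\|(y_t)_-\|\le\|(y_{\rm start})_-\|+O\big(\bar r+\|(y_{\rm start})_+\|+\|E\|\big).\tag{13}$$

**Step 4: growth.** Number the windows consecutively. Let $E^{(i)}$ be the vector $E$ of window $i$, and let $T_i$ be the value of $\tau_k(y)$ at its end. Assume that $\alpha S_m\ge CM$ for a large absolute constant $C$. We show that, as long as all windows are good,

$$T_2\ge10,\qquad\text{and}\qquad\|E^{(i)}\|\le\frac{c_0}2T_{i-1},\quad T_i\ge4T_{i-1}\quad(i\ge3).\tag{14}$$

In the first two windows $E=0$ and $z_t\ge c_0^2$. In the second window we also have $z_t\le1/2$. Hence $r(x_t)\ge c_0^2$ there, and (11) gives $T_2\ge10$.

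Let $i\ge3$ and suppose that $\|E^{(i)}\|\le c_0T_{i-1}/2$. By (10),

$$r(x_t)\ge\tau_k(y_t)\ge c_0T_{i-1}/2\tag{15}$$

throughout window $i$. Then (11) gives $T_i\ge4T_{i-1}$.

It remains to bound $E^{(i)}$ after the first loop. Suppose that (14) holds up to a window $i$ that ends a loop. For $j\le i$, let $\bar T_j=T_{\max\{j,2\}}$. By (14), $\sum_{j'\le j}\bar T_{j'}=O(\bar T_j)$. Throughout window $j$, we obtain in turn:

- $\tau_k(y_t)=O(\bar T_j)$, by (10);
- $\|(y_t)_+\|+|z_t|=O(\bar T_j)$, by summing (12) over windows;
- $r(x_t)=O(\bar T_j)$, by Lemma 5.1;
- $\|(y_t)_-\|=O(\bar T_j)$, by summing (13) over windows.

The implied constants do not depend on $M$ or $C$. The new reference point therefore satisfies

$$\|w\|\le\frac{16k}{S_m}\sum_{j\le i}O(\bar T_j)=O\Big(\frac{T_i}{\alpha S_m}\Big).$$

For large $C$, every good window of the next loop has $\|E\|\le M\|w\|\le c_0T_i/2$. This closes the induction.

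**Step 5: conclusion.** Let $t$ lie in window $i$. If the first $i$ windows are good, then $\|x_t\|\ge c_0^2\,4^{i-2}$. This follows from $z_t\ge c_0^2$ for $i\le2$, and from (14) and (15) for $i\ge3$.

With constant $M$, this event has probability at least $2^{-i}$, which proves (a). With $M=O(\log n)$, a union bound over the windows up to time $n^8$ proves (b). ∎

### B.3 Proof of Lemma 6.2 for scalar blocks

Let $a=\alpha H-1>1.16$. We have $2\pi\le\alpha h\le5\pi$, $\pi\le1/50$ and $1/\pi=O(1/\alpha)$. Light and heavy steps are, respectively,

$$u\mapsto u-\alpha hw,\qquad u\mapsto-au+(1+a)(1-\pi)w.$$

*Round* $i$ consists of $G_i$ light steps followed by one heavy step. The $G_i$ are independent, with $\mathbb P(G_i=l)=\pi(1-\pi)^l$. The iterates of a round are the points from which its steps are taken. Let $U_i$ be the value of $|u|$ after round $i$.

Given $M\ge10$, call a round *good* if it has at most $M/\pi$ steps. This has probability $g\ge1-2e^{-M}$. Assume that $\alpha S_m\ge CM^3$ for a large absolute constant $C$.

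**One round.** Suppose that round $i+1$ is good and that all reference points used in it satisfy

$$|w|\le\frac{U_i}{250M}.\tag{16}$$

Its light steps move $u$ by at most $U_i/50$ in total. Its iterates thus have modulus in $[0.98U_i,\,1.02U_i]$, and

$$U_{i+1}\ge1.16\cdot0.98\,U_i-U_i/50\ge1.1\,U_i.$$

**The first rounds.** Let $N_0=O(\log M)$ be the least integer with $1.16^{N_0}\ge50(250M+1)$. If the first $N_0$ rounds are good, they take at most $N_0M/\pi\le S_m\le m$ steps, so $w=1$ throughout them. After these rounds,

$$u-(1-\pi)=(-a)^{N_0}Y,\qquad Y:=\pi-\alpha h\sum_{i=1}^{N_0}(-a)^{1-i}G_i.$$

Let $\mathcal A$ be the event $|Y|>1/50$. Given $G_2,\dots,G_{N_0}$, its complement confines $G_1$ to an interval of length at most $1/(50\pi)$. Hence

$$\mathbb P(\mathcal A^c)\le1/50+\pi\le1/25.$$

**Growth.** Work on $\mathcal A$, with the first $N_0$ rounds good, and continue for as long as the rounds stay good. There is a first index $N\le N_0$ with $U_N\ge250M$. All iterates of rounds $1,\dots,N$ have modulus at most $255M\le1.02U_N$.

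We verify (16) for $i\ge N$ by induction on the steps. It holds for the initial reference point $w=1$. A reference point first used in round $i+1$ is an average of earlier iterates, so

$$|w|\le\frac{1.02M}{\pi S_m}\Big(NU_N+\sum_{j=N}^iU_j\Big)=O\Big(\frac{M^2U_i}{\alpha S_m}\Big).$$

This implies (16) for large $C$. Since $U_i$ increases, (16) then remains true for as long as that reference point is used.

Now fix $t\ge S_m$, and let $\nu$ be the round containing $u_t$. On $\mathcal A$, if the first $\nu$ rounds are good, then $\nu>N_0$ and

$$|u_t|\ge1.1^{\,\nu-1-N_0}.$$

**Conclusion.** For (b), take $M=10\log n$. By a union bound, the required events fail with probability at most $1/25+2(n^8+1)n^{-10}<0.1$.

For (a), take $M=10$. Let $\mathbb P'$ be the law under which the rounds are independent and each is conditioned to be good. For $i>N_0$, the event $\{\nu=i\}\cap\mathcal A$ depends only on $G_1,\dots,G_i$. Since $1.21g\ge1$,

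$$\mathbb Eu_t^2\ge\sum_{i>N_0}g^i\,1.21^{\,i-1-N_0}\,\mathbb P'(\nu=i,\ \mathcal A)\ge g^{N_0+1}\,\mathbb P'(\mathcal A).$$

The interval argument above gives $\mathbb P'(\mathcal A)\ge1-1/(25g)$. The right side is therefore at least a positive absolute constant. ∎

### B.4 Proof of Theorem 4.1

**Part 1.** The stiff and slow coordinates follow exact gradient descent. Together with Lemma 6.1 and $\mu m\le1$, this gives

$$\mathbb E\|x_{sm}\|^2\le n^2e^{-\mu ms}\|x_0\|^2 .$$

Since $\epsilon\le1/n$, it suffices to run $s=\lceil3\log(1/\epsilon)/(\mu m)\rceil\le4\log(1/\epsilon)/(\mu m)$ loops. Each loop costs $n+2bm\le3bm$ evaluations.

**Parts 2 and 3.** For large $n$, the target error satisfies $\epsilon\|\bar x\|^2\le\sqrt\epsilon<\min\{c_1,e^{-4}\}$. If $\alpha>2$, the stiff coordinate never decreases in modulus, so the target is never reached.

Let $\alpha\le2$. The square of the slow coordinate at time $t$ is at least $e^{-4\alpha\mu t}$. Reaching the target therefore requires

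$$t\ge\frac{\log(1/\epsilon)}{8\alpha\mu}>S_m.\tag{17}$$

On every sample path, this costs at least

$$\Big(\frac n{\alpha m}+\frac2\alpha\Big)\frac{\log(1/\epsilon)}{8\mu}\tag{18}$$

evaluations.

Set $Q=C_1$ for part 2 and $Q=C_1\log^3n$ for part 3. If $\alpha\le0.9/k_{\max}$ or $\alpha m\le2Q$, then (18) proves the claim.

Otherwise, (2) and $1/\mu\ge n^2$ give $\alpha S_m\ge Q$, and some block satisfies the hypothesis of Lemma 6.2. For part 2, (17) and Lemma 6.2(a) show that the target is never reached. For part 3, the budget allows at most $n^8$ steps, so (17) and Lemma 6.2(b) apply. ∎

### B.5 Proof of Corollary 4.1

The order of $C^*(1)$ follows from part 2 and (5).

The restriction $\alpha\le2$ and the bound (17) hold for every mini-batch size. Hence $C^*(b)\ge\frac b{8\mu}\log\frac1\epsilon$, which matches part 1.

Finally, in the largest sparsity block we have $a_j(te_j)=Kt^2$ for $t>0$. Thus $L_{\max}\ge2\eta K=\Omega(n)$, and (4) gives $C_m(b)=\Omega(\frac n\mu\log\frac1\epsilon)$. ∎
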